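# Acceleration of the Halpern Algorithm on Gradient Mappings: An Order-Sharp Barrier for Preset Coefficients and an Adaptive Way Around It

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how far the Halpern algorithm can be accelerated on smooth convex minimization problems if it must remain valid for all nonexpansive mappings in a real Hilbert space. We first consider algorithms whose coefficients are fixed in advance. If such an algorithm amplifies the initial error by at most $M$ on plane rotations, then its worst-case residual on convex quadratics after $n$ evaluations is at least of order $R/(n\min\{n,1+\ln M\})$, where $R$ is the initial distance to the fixed point set. For every $M\ge1$, a strongly convergent algorithm of this kind attains this order on all smooth convex problems that have a solution. Next, we show that adaptive algorithms escape the barrier. We construct one whose outputs converge strongly to the nearest fixed point, satisfy the exact minimax bound $2R/(n+1)$ for every $n$, and have residual $O(R/n^2)$ whenever the mapping is a gradient step. In both constructions, outputs need not be evaluation points, and the constants in the accelerated bounds are absolute but very large.

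**Keywords** conjugate gradient method · fixed point · Halpern algorithm · lower bound · nonexpansive mapping · smooth convex optimization

**Mathematics Subject Classification** 47H10 · 65K05 · 90C25 · 90C60

## 1 Introduction

The Halpern algorithm [9,20] converges strongly to the fixed point of a nonexpansive mapping $T$ that is nearest to the initial point. If that fixed point is at distance $R$, suitable parameters give a residual $\|x-T(x)\|$ of at most $2R/(n+1)$ after $n$ evaluations of $T$ [12,14]. In high dimension, no deterministic algorithm has a smaller bound for all nonexpansive mappings [17]. Meanwhile, for *gradient mappings* $T=I-\alpha\nabla f$ with $f$ smooth and convex, the optimal order is $R/n^2$ [13,16].

Sakurai and Iiduka [18] proposed to carry acceleration from the smaller class to the larger one. They observed that the Halpern algorithm moves along the steepest descent direction when $T$ is a gradient mapping. They substituted a conjugate gradient direction with preset parameters and applied the resulting formula to every nonexpansive mapping. For cases in which their boundedness assumption cannot be checked beforehand, they advised running both algorithms. Their approach raises a question that neither of the optimal rates above answers: *how fast can one algorithm be on gradient mappings while it keeps a guarantee for all nonexpansive mappings?*

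Earlier results cover parts of this question. Preset algorithms that attain exactly $2R/(n+1)$ are characterized in [22], and on linear mappings they all return the Halpern iterate. This leaves open whether a larger constant, or mere convergence, would permit a better order on gradient mappings. The barrier in [2] concerns time-invariant coefficients, and the spectral lower bounds in [3] treat one class of operators at a time. The algorithms in [7,23] have residual $o(1/n)$ on each individual mapping, which is not a uniform rate. Adaptive anchoring [10,19] retains the Halpern bound, but it takes ordinary Halpern steps as long as $x-T(x)$ stays constant. Its worst case on gradient mappings is therefore still of order $1/n$. Safeguards for Anderson acceleration are studied in [11].

Our contribution is to answer the question for both preset and adaptive algorithms.

- With preset coefficients, gaining a large factor $K\lesssim n$ on gradient mappings costs an amplification $e^{\Theta(K)}$ on nonexpansive mappings (Theorems 3.1 and 3.2). In particular, a preset algorithm that stays bounded for every linear isometry of an infinite-dimensional space cannot improve the order $1/n$, even on one-dimensional quadratics. This applies to [18, Algorithm 3.1] and to every preset retuning that preserves its convergence.
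- One deterministic adaptive algorithm has the optimal order $R/n^2$ on gradient mappings, while keeping strong convergence and the exact bound $2R/(n+1)$ on all nonexpansive mappings with a fixed point (Theorem 4.1). Every evaluation is counted. This is an existence result, with impractically large constants.
- For a given budget $n$, the exact bound can be added to any deterministic algorithm at a cost of $O(\sqrt n)$ evaluations on gradient mappings (Corollary 4.1). Running two algorithms in alternation would halve the budget of each.

Section 2 fixes the setting. Section 3 proves the lower bound for preset algorithms and shows that it is attained. Section 4 constructs and analyzes the adaptive algorithm. Section 5 concludes the paper.

## 2 Mathematical Preliminaries

Throughout, $H$ is a real Hilbert space, $I$ is its identity mapping, and $\mathbb N=\{0,1,2,\dots\}$. The letter $C$ denotes positive absolute constants.

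### 2.1 Fixed point problem

**Problem 2.1** *Given $x_0\in H$ and a nonexpansive mapping $T\colon H\to H$ with $\mathrm{Fix}(T)\neq\emptyset$, use evaluations of $T$ to find a point $z$ with small residual $\|z-T(z)\|$.*

We write
$$x^\star:=P_{\mathrm{Fix}(T)}(x_0),\qquad R:=\|x_0-x^\star\|,\qquad G:=\tfrac12(I-T),$$
where $P_{\mathrm{Fix}(T)}$ is the metric projection. Nonexpansivity of $T$ is equivalent to *firm nonexpansivity* of $G$, i.e.,
$$\langle G(y)-G(y'),y-y'\rangle\ge\|G(y)-G(y')\|^2\quad(y,y'\in H).\tag{1}$$
This property is preserved by convex combinations, and it implies that $G$ and $I-G$ are nonexpansive [4, Chapter 4].

We call $T$ a *gradient mapping* if $T=I-\alpha\nabla f$, where $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $\alpha\in(0,2/L]$. Equivalently, $G=\nabla F$ for a convex $F$ with 1-Lipschitz gradient.

**Proposition 2.1** [4, Theorem 18.15] *Such a function $F$ satisfies*
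$$F(y')\ge F(y)+\langle G(y),y'-y\rangle+\tfrac12\|G(y')-G(y)\|^2\quad(y,y'\in H).$$

### 2.2 The Halpern algorithm and preset algorithms

An *algorithm* evaluates $T$ at points $y_0,y_1,\dots$, each determined by $x_0$ and the earlier values of $T$. After $n$ evaluations it outputs a point $z_n$, which need not be an evaluation point. The algorithm is *preset* if
$$y_k=x_0+\sum_{j<k}a_{kj}\,(T(y_j)-y_j),\qquad z_n=x_0+\sum_{j<n}a'_{nj}\,(T(y_j)-y_j),\tag{2}$$
where the real numbers $a_{kj},a'_{nj}$ do not depend on $T$ or $x_0$. Their signs and sizes are unrestricted.

The Halpern algorithm started at $u$,
$$h_0:=u,\qquad h_{k+1}:=\frac{u+(k+1)T(h_k)}{k+2},\tag{3}$$
is preset. So are the algorithms in [7,23] when they are initialized at a single point. The same holds for [18, Algorithm 3.1], which can be written as
$$e_{n+1}:=T(x_n)-x_n+\beta_ne_n,\qquad x_{n+1}:=\mu\alpha_nx_0+(1-\mu\alpha_n)(x_n+e_{n+1}),\tag{4}$$
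with $e_0:=T(x_0)-x_0$, $\mu\in(0,1]$, $\alpha_n\in(0,1)$, and $\beta_n\ge0$.

The proofs use the following known results.

**Proposition 2.2** [12,14,17] *For all $x\in\mathrm{Fix}(T)$ and $k\in\mathbb N$, the sequence (3) satisfies*
$$\|h_k-x\|\le\|u-x\|,\qquad (k+1)\|G(h_k)\|\le\|u-x\|,\qquad \langle G(h_k),u-h_k\rangle\ge k\|G(h_k)\|^2.$$

The first inequality follows by induction. The other two also follow from the proof of Lemma 4.1 below with $\theta=1$.

**Proposition 2.3** *In Problem 2.1, the following hold.*

(i) [20] *For $\tau>0$, every sequence satisfying $w_{k+1}=(x_0+(\tau+k)T(w_k))/(\tau+k+1)$ converges strongly to $x^\star$.*

(ii) [8] *For $\lambda>0$, the equation $b+\lambda G(b)=x_0$ has a unique solution $b_\lambda$, and $b_\lambda\to x^\star$ strongly as $\lambda\to\infty$.*

**Proposition 2.4** [5, Chapter 5] *Let $q$ be a real polynomial of degree at most $k$.*

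(i) (Markov) $|q'(0)|\le(2k^2/\delta)\max_{[0,\delta]}|q|$ *for all $\delta>0$.*

(ii) (Bernstein) $\max_{|\zeta|=1}|q'(\zeta)|\le k\max_{|\zeta|=1}|q(\zeta)|$.

## 3 Limits of Acceleration with Preset Coefficients

When $T$ is linear, (2) gives $z_n=q_n(T)x_0$, where $q_n$ is a real polynomial of degree at most $n$ with $q_n(1)=1$. Define
$$M_n:=\max_{|\zeta|=1}|q_n(\zeta)|\ge1,\qquad \rho_n:=\max_{0\le s\le1}s\,|q_n(1-s)|.$$
The *amplification* $M_n$ is the largest value of $\|z_n\|/\|x_0\|$ over rotations of the plane. The number $\rho_n$ is the largest residual, relative to $R$, over the gradient mappings $T(x)=x-sx$ on $\mathbb R$ with $s\in(0,1]$.

**Theorem 3.1** *Every preset algorithm satisfies*
$$\rho_n\ge\frac{1}{210\,n\min\{n,1+\ln M_n\}}\quad(n\ge1).$$

This bound uses only linear mappings in dimensions one and two. Nevertheless, it gives the correct order for nonlinear mappings in any dimension.

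**Theorem 3.2** *For every $M\ge1$, there is a preset algorithm with the following properties.*

(i) *In Problem 2.1, $\|z_n-x\|\le M\|x_0-x\|$ for all $n\in\mathbb N$ and $x\in\mathrm{Fix}(T)$, and $(z_n)_{n\in\mathbb N}$ converges strongly to $x^\star$.*

(ii) *If $T$ is also a gradient mapping, then*
$$\|z_n-T(z_n)\|\le\frac{CR}{n\min\{n,1+\ln M\}}\quad(n\ge1).$$

Theorem 3.1 also restricts algorithms for which only qualitative convergence is known.

**Corollary 3.1** *Let $H$ be infinite-dimensional, and fix a preset algorithm.*

(i) *If $(z_n)_{n\in\mathbb N}$ is bounded for every linear isometry and every $x_0$, then $\inf_{n\ge1}n\rho_n>0$.*

(ii) *Let $\gamma\in(0,1]$. Suppose that the residual is $O(n^{-1-\gamma})$ for every linear gradient mapping and every $x_0$, with a constant that may depend on both. Then there are a linear isometry, an initial point, and $c>0$ for which $\|z_n\|\ge\exp(cn^\gamma)$ infinitely often.*

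Let us check that (i) applies to (4) under the conditions $\alpha_n\to0$ and $\beta_n\le\alpha_n^2$ of [18]. Let $T$ be a linear isometry. Choose $n_0$ such that $8\beta_n\le\mu\alpha_n$ for $n\ge n_0$, and put $B:=\max\{2\|x_0\|,\|x_{n_0}\|,\|e_{n_0}\|/4\}$. If $n\ge n_0$, $\|x_n\|\le B$, and $\|e_n\|\le4B$, then $\|e_{n+1}\|\le2B+4\beta_nB\le4B$ and
$$\|x_{n+1}\|\le\mu\alpha_nB/2+(1-\mu\alpha_n)B+4\beta_nB\le B.$$
Hence, the iterates are bounded. The worst-case order of (4) is thus no better than that of the Halpern algorithm, even on the class from which (4) was derived.

### 3.1 Proofs of Theorem 3.1 and Corollary 3.1

Theorem 3.1 is a Markov-type inequality under a bound on the unit circle. Borwein and Erdélyi [6] proved related inequalities, with the factor $n\ln(n+1)$, for polynomials with coefficients in $\{-1,0,1\}$.

*Proof of Theorem 3.1* Put $\ell:=1+\ln M_n$ and
$$Q(s):=s\,q_n(1-s)=\sum_{j=0}^nc_js^{j+1}.$$
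Then $Q'(0)=c_0=1$ and $|Q|\le\rho_n$ on $[0,1]$. If $\ell>n$, Proposition 2.4(i) gives $\rho_n\ge1/(2(n+1)^2)\ge1/(8n^2)$, as required.

Suppose that $\ell\le n$. Set $k:=\lceil6\ell\rceil\le7\ell$ and $\delta:=k/(e^2n)\le1$. Repeated use of Proposition 2.4(ii) gives $|c_j|\le M_nn^j/j!$. Let $Q_k$ be the part of $Q$ of degree at most $k$. Since $j!\ge(j/e)^j$, we have, on $[0,\delta]$,
$$|Q-Q_k|\le\delta M_n\sum_{j\ge k}\Big(\frac{k}{ej}\Big)^j\le2\delta M_ne^{-k}.$$
Proposition 2.4(i), applied to $Q_k$, yields
$$1\le\frac{2k^2}{\delta}\rho_n+4k^2M_ne^{-k}.$$
Because $M_n\le e^{k/6-1}$ and $k\ge6$, the last term is at most $4k^2e^{-1-5k/6}\le144e^{-6}<1/2$. Therefore,
$$\rho_n\ge\frac{\delta}{4k^2}=\frac1{4e^2nk}\ge\frac1{210\,n\ell}.\qquad\square$$

*Proof of Corollary 3.1* On a copy of $\ell^2$ in $H$, let $U$ be a direct sum of plane rotations whose angles are dense in $[0,2\pi]$. Let $V$ be a diagonal operator whose entries are dense in $[0,1]$. Extend both by the identity on the orthogonal complement. Then $U$ is an isometry, $V$ is a gradient mapping, and
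$$\|q_n(U)\|=M_n,\qquad\|(I-V)q_n(V)\|=\rho_n.$$
In case (i), the uniform boundedness principle gives $\sup_nM_n<\infty$, and Theorem 3.1 applies.

In case (ii), the same principle gives $\rho_n=O(n^{-1-\gamma})$. By Theorem 3.1, there is $c>0$ such that $M_n\ge\exp(2cn^\gamma)$ for all large $n$. The operators $\exp(-cn^\gamma)q_n(U)$ are thus unbounded in norm, and so they are unbounded at some $x_0$. □

### 3.2 Proof of Theorem 3.2

The idea is to apply momentum only between long runs of the Halpern algorithm. The first lemma uses the accelerated scheme of Monteiro and Svaiter [15], with such a run in place of each proximal step.

**Lemma 3.1** *Let $G$ be firmly nonexpansive with $G(w^\star)=0$, and let $\tau,K\ge1$ be integers. Set $v_0=w_0:=u$. For $j=1,\dots,K$, let*
$$u_j:=\frac{(j-1)w_{j-1}+2v_{j-1}}{j+1},$$
*let $w_j$ be the iterate $h_\tau$ of (3) for $I-2G$ started at $u_j$, and let $v_j:=v_{j-1}-\tau jG(w_j)$. This takes $K(\tau+1)$ evaluations, and the following hold.*

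(i) $\|w_K-w^\star\|\le4^K\|u-w^\star\|$.

(ii) *If $G=\nabla F$, where $F$ is $\sigma$-strongly convex and $\sigma\tau K^2\ge128$, then $\|w_K-w^\star\|\le\|u-w^\star\|/8$.*

*Proof* (i) Put $r_j:=\max\{j\|w_j-w^\star\|,\|v_j-w^\star\|\}$. Then $(j+1)\|u_j-w^\star\|\le3r_{j-1}$. By Proposition 2.2, both $\|w_j-w^\star\|$ and $\tau\|G(w_j)\|$ are at most $\|u_j-w^\star\|$. Hence, $r_j\le4r_{j-1}$.

(ii) Put $A_j:=\tau j(j+1)/2$, $g_j:=G(w_j)$, and
$$W_j:=A_j(F(w_j)-F(w^\star))+\tfrac12\|v_j-w^\star\|^2.$$
We have $A_j=A_{j-1}+\tau j$ and $A_ju_j=A_{j-1}w_{j-1}+\tau jv_{j-1}$. Convexity and Proposition 2.2 give
$$\begin{aligned}W_j-W_{j-1}&\le\langle g_j,A_jw_j-A_{j-1}w_{j-1}-\tau jw^\star\rangle-\tau j\langle g_j,v_{j-1}-w^\star\rangle+\tfrac12\tau^2j^2\|g_j\|^2\\&=A_j\langle g_j,w_j-u_j\rangle+\tfrac12\tau^2j^2\|g_j\|^2\\&\le\big(-\tau A_j+\tfrac12\tau^2j^2\big)\|g_j\|^2\le0.\end{aligned}$$
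Thus $\sigma A_K\|w_K-w^\star\|^2\le\|u-w^\star\|^2$, and $\sigma A_K\ge64$. □

The next lemma converts this estimate into a residual bound by the recursive regularization technique of [1,13].

**Lemma 3.2** *Let $m\ge k\ge1$ be powers of 4. There is a preset procedure $\mathcal A(m,k)$ that starts at $u$, makes at most $52m$ evaluations of a nonexpansive mapping $T$, and returns a point $\xi$ such that, for all $x\in\mathrm{Fix}(T)$,*

(i) $\|\xi-x\|\le e^{34k}\|u-x\|$;

(ii) $\|\xi-T(\xi)\|\le18\|u-x\|/(mk)$ *if $T$ is a gradient mapping.*

*Proof* Write $mk=4^S$, and put $\tau:=m/k$, $G_0:=G$, and $\xi_0:=u$. For $s=1,\dots,S$, define
$$\sigma_s:=4^{s-S-1},\qquad G_s(y):=(1-\sigma_s)G_{s-1}(y)+\sigma_s(y-\xi_{s-1}).$$
Each $G_s$ is firmly nonexpansive, and one evaluation of it needs one evaluation of $T$. Moreover, $I-G_s$ is a $(1-\sigma_s)$-contraction, so $G_s$ has a unique zero $\xi_s^\star$. Compute $\xi_s$ from $\xi_{s-1}$ as follows.

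(a) If $\sigma_s\tau<1$, apply Lemma 3.1 to $G_s$ with $K_s:=12/\sqrt{\sigma_s\tau}=12k\,2^{1-s}$, which is an integer.

(b) Otherwise, apply $I-G_s$ exactly $3/\sigma_s$ times. This multiplies the distance to $\xi_s^\star$ by at most $e^{-3}<1/8$.

Return $\xi:=\xi_S$. All points have the form (2) with $u$ in place of $x_0$. Since $\sum K_s\le24k$, the stages (a) cost at most $24k(\tau+1)\le48m$ evaluations. The stages (b) cost at most $4\tau\le4m$.

Put $\xi_0^\star:=x$ and $\delta_s:=\|\xi_s-\xi_s^\star\|$. The vector $G_{s-1}(\xi_s^\star)$ is a positive multiple of $\xi_{s-1}-\xi_s^\star$. Monotonicity of $G_{s-1}$ therefore gives $\langle\xi_{s-1}-\xi_s^\star,\xi_s^\star-\xi_{s-1}^\star\rangle\ge0$, and so
$$\|\xi_{s-1}-\xi_s^\star\|^2+\|\xi_s^\star-\xi_{s-1}^\star\|^2\le\delta_{s-1}^2.\tag{5}$$

(i) By (5), we have $\delta_s\le4^{K_s}\delta_{s-1}$ in the stages (a) and $\delta_s\le\delta_{s-1}/8$ in the stages (b), which come last. Using (5) again and summing two geometric series, we obtain
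$$\|\xi_S-x\|\le\sum_{s=0}^S\delta_s\le\Big(\frac43+\frac17\Big)4^{24k}\delta_0\le e^{34k}\delta_0.$$

(ii) Now $G_s$ is the gradient of a $\sigma_s$-strongly convex function. Lemma 3.1(ii) and (5) give $\delta_s\le8^{-s}\delta_0$ for all $s$. Since $\|\xi_j-\xi_{j-1}\|\le\delta_j+\delta_{j-1}$, it follows that $\|\xi_S-\xi_{s-1}\|\le\frac{16}7\,8^{1-s}\delta_0$.

Unrolling the definition of $G_S$ gives
$$G_S(y)=\kappa_0G(y)+\sum_{s=1}^S\kappa_s(y-\xi_{s-1}),$$
where $\kappa_0\ge1-\sum_s\sigma_s\ge2/3$ and $0\le\kappa_s\le\sigma_s$ for $s\ge1$. Also, $\|G_S(\xi_S)\|\le\delta_S$. Hence,
$$\frac23\|G(\xi_S)\|\le8^{-S}\delta_0+\frac{16}7\,4^{-S}\delta_0\sum_{s\ge1}2^{1-s}\le6\cdot4^{-S}\delta_0.$$
The residual equals $2\|G(\xi_S)\|$, which proves (ii). □

*Proof of Theorem 3.2* If $\ln M<34$, use (3) with $u=x_0$. Propositions 2.2 and 2.3(i) give both claims.

Otherwise, let $K$ be the largest power of 4 with $34K\le\ln M$. Then $K\ge(1+\ln M)/140$. In epoch $a=0,1,\dots$, compute one more point $h_{a+1}$ of the sequence (3) started at $x_0$, and run $\mathcal A(4^a,\min\{4^a,K\})$ from $h_{a+1}$. Let $z_0:=x_0$, and let $z_n$ be the result of the last epoch completed within $n$ evaluations. Epoch 0 takes one evaluation, so $z_n$ is defined for all $n$.

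By Lemma 3.2(i), the result of epoch $a$ lies within $M\|h_{a+1}-x\|$ of each $x\in\mathrm{Fix}(T)$. Propositions 2.2 and 2.3(i) now give (i).

Epochs $0,\dots,a$ cost at most $71\cdot4^a$ evaluations. If $a$ is the last completed epoch, we thus have $4^a>n/284$. Lemma 3.2(ii) and $\|h_{a+1}-x^\star\|\le R$ give (ii). □

## 4 Adaptive Acceleration with the Exact Halpern Bound

In this section, we translate the space so that $x_0=0$. An algorithm with the bound $2R/(n+1)$ cannot simply try an accelerated method, because in the worst case it has no evaluation to spare. It must first certify that it is ahead of the Halpern algorithm. The following notions measure this lead.

The *pair at* $y\in H$ is $(p,g):=(y-G(y),G(y))$, so that $p+g=y$ and $p-g=T(y)$. By (1), any two pairs satisfy $\langle g-g',p-p'\rangle\ge0$.

A *mixture* $\Lambda$ is a finite family of pairs $(p_i,g_i)$ with weights $\omega_i\ge0$ that sum to one. Its *mean* is $(p,g):=\sum_i\omega_i(p_i,g_i)$, and its *spread* is
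$$c:=\sum_{i<j}\omega_i\omega_j\langle g_i-g_j,p_i-p_j\rangle=\sum_i\omega_i\langle g_i,p_i\rangle-\langle g,p\rangle\ge0.$$
A single pair is a mixture with spread zero. For real $\tau\ge1$, define
$$\Phi_\tau(p,g):=-\langle g,p+\tau g\rangle,\qquad\Gamma_\tau(\Lambda):=\Phi_\tau(p,g)-(\tau+1)c,\qquad z(\Lambda,\tau):=\frac{\tau}{\tau+1}(p-g).$$
We say that $\Lambda$ *has level* $\tau$ if $\Gamma_\tau(\Lambda)\ge0$. This can be checked without further evaluations. The pair at $0$ has level 1.

For $\theta\in\{2/3,1\}$, a *$\theta$-step* from the state $(\Lambda,\tau)$ evaluates $T$ at the point $y'$ defined by
$$(1-\theta)(p+g)+\theta y'=z(\Lambda,\tau).$$
The new state is $(\Lambda^+,\tau+1)$. Here, $\Lambda^+$ gives weight $\theta$ to the pair at $y'$ and multiplies the old weights by $1-\theta$.

A 1-step is a Halpern step and leaves a single pair, whereas a 2/3-step overshoots. For single pairs, the level is the quantity that underlies adaptive anchoring [10,19]. That some overshooting is compatible with exact optimality was discovered in [21]; see also [22]. Lemma 4.2 below shows that, on gradient mappings, overshooting always yields a certified gain.

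**Algorithm 4.1** *Put $\varepsilon:=10^{-3}$ and $z_0:=0$, and let $n$ count evaluations. After each evaluation and any test that follows it, output $z_n:=z(\Lambda,\tau)$ for the current state.*

*Step 0. Let $\Lambda$ be the pair at $0$, put $\tau:=1$, and take nineteen 1-steps.*

*Step 1. Take two 2/3-steps, so that $\Lambda$ has weights $(1/9,2/9,2/3)$. Let $\Lambda'$ consist of the same pairs with weights $(0,1/4,3/4)$. If neither $\Lambda$ nor $\Lambda'$ has level $\tau+\varepsilon$, go to Step 3. Otherwise, adopt the first one that does, increase $\tau$ by $\varepsilon$, and take a 1-step. Repeat Step 1 until*
$$n+6000\sqrt\tau\le\tau.\tag{6}$$
*Then put $u:=0$ and go to Step 2.*

*Step 2. Put $\lambda:=6\tau$ and $E:=I+\lambda G$. Let $m$ be the least power of 4 with $m\ge26\sqrt\tau$. Keeping the state unchanged, apply $\mathcal A(m,m)$ to $I-2E/(1+\lambda)$ from $u$, and evaluate $T$ at the result $y$. If*
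$$\|E(y)\|\le\tfrac14\min\{\|y\|,\|y-u\|\},\tag{7}$$
*let $\Lambda$ be the pair at $y$, put $\tau:=4\tau$ and $u:=y$, and repeat Step 2. Otherwise, go to Step 3.*

*Step 3. Take 1-steps forever.*

The algorithm is given neither $R$ nor any information on whether $T$ is a gradient mapping.

**Theorem 4.1** *In Problem 2.1, the outputs of Algorithm 4.1 have the following properties.*

(i) $\|z_n-T(z_n)\|\le2R/(n+1)$ *for all $n\in\mathbb N$.*

(ii) *$(z_n)_{n\in\mathbb N}$ converges strongly to $x^\star$.*

(iii) *If $T$ is a gradient mapping, then $\|z_n-T(z_n)\|\le CR/n^2$ for all $n\ge1$.*

In high dimension, neither the constant in (i) nor the order in (iii) can be improved [16,17]. The large constant in (iii) can be moved into a lower-order term when the budget is known.

**Corollary 4.1** *There is an absolute constant $C$ with the following property. Let $\mathcal B$ be any deterministic algorithm, and let $n\ge1$ satisfy $k:=n-\lceil C\sqrt n\rceil\ge0$. Then some algorithm with at most $n$ evaluations has residual at most $2R/(n+1)$ in Problem 2.1 and, if $T$ is a gradient mapping, residual no larger than that of $\mathcal B$ after $k$ evaluations.*

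### 4.1 Proofs of Theorem 4.1 and Corollary 4.1

**Lemma 4.1** *Suppose that $\Lambda$ has level $\tau$.*

(i) *After a $\theta$-step, the mixture $\Lambda^+$ and its spread $c^+$ satisfy*
$$\Gamma_{\tau+1}(\Lambda^+)\ge\frac\tau{\tau+1}\Gamma_\tau(\Lambda)+(\tau-2)c^+.$$
*In particular, $\Lambda^+$ has level $\tau+1$ if $\theta=1$ or $\tau\ge2$.*

(ii) *The residual of $z(\Lambda,\tau)$ is at most $2R/(\tau+1)$.*

*Proof* (i) The mean $(p^+,g^+)$ of $\Lambda^+$ satisfies
$$(\tau+1)(p^++g^+)=\tau(p-g).\tag{8}$$
We can rewrite (8) in the two forms
$$\tau(p^+-p)=-p^+-(\tau+1)g^+-\tau g,\qquad(\tau+1)(p^+-p)=-p-\tau g-(\tau+1)g^+.$$
Take the inner product of the first with $(\tau+1)g^+$ and of the second with $\tau g$. Subtraction gives
$$(\tau+1)\Phi_{\tau+1}(p^+,g^+)-\tau\Phi_\tau(p,g)=\tau(\tau+1)\langle g^+-g,p^+-p\rangle.$$
Let $(p',g')$ be the new pair, and put
$$d:=\sum_i\omega_i\langle g'-g_i,p'-p_i\rangle=\langle g'-g,p'-p\rangle+c\ge0.$$
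Then $\langle g^+-g,p^+-p\rangle=\theta^2(d-c)$ and $c^+=(1-\theta)^2c+\theta(1-\theta)d$. Hence,
$$\Gamma_{\tau+1}(\Lambda^+)=\frac\tau{\tau+1}\Gamma_\tau(\Lambda)+\tau\big[(1-\theta^2)c+\theta^2d\big]-(\tau+2)c^+.$$
For $\theta=1$, the bracket is $d$ and $c^+=0$. For $\theta=2/3$, the bracket is $(5c+4d)/9$ and $c^+=(c+2d)/9$. In both cases the bracket is at least $2c^+$, which proves (i).

(ii) By (i) with $\theta=1$, the pair $(p',g')$ at $z(\Lambda,\tau)$ has level $\tau+1$, whether or not the algorithm evaluates it. Comparing it with the pair $(x^\star,0)$ gives
$$(\tau+1)\|g'\|^2\le-\langle g',p'\rangle\le-\langle g',x^\star\rangle\le R\|g'\|.$$
The residual equals $2\|g'\|$. □

**Lemma 4.2** *Let $T$ be a gradient mapping, and let $\Lambda_0$ be a single pair of level $\tau\ge20$. Let two 2/3-steps from $(\Lambda_0,\tau)$ produce $\Lambda_1$ and $\Lambda_2$, and let $\Lambda'$ be as in Step 1. Then $\Lambda_2$ or $\Lambda'$ has level $\tau+2+\varepsilon$.*

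*Proof* Let $(p_i,g_i)$ $(i=0,1,2)$ be the three pairs, and put
$$\Delta:=\sum_{i<j}\langle g_i-g_j,p_i-p_j\rangle,\qquad\varphi_i:=F(p_i+g_i)-\tfrac12\|g_i\|^2.$$
Proposition 2.1 says that $B_{ik}:=\varphi_k-\varphi_i-\langle g_i,p_k-p_i\rangle\ge0$. These numbers sum to $\Delta$. For $i\ne j$, we therefore have
$$\langle g_i-g_j,p_k-p_l\rangle=B_{il}+B_{jk}-B_{ik}-B_{jl}\le\Delta,\tag{9}$$
and the bound is trivial for $i=j$. By averaging, the bound remains true when each of $g_i,g_j,p_k,p_l$ is replaced by a convex combination of the corresponding three vectors.

Put $r:=\tau+2$. Let $(\bar p_j,\bar g_j)$ be the mean of $\Lambda_j$, let $N:=\|\bar g_2\|$, and let $c\ge2\Delta/81$ be the spread of $\Lambda_2$. Two applications of Lemma 4.1(i) give
$$\Gamma_r(\Lambda_2)\ge\frac\tau r\Gamma_\tau(\Lambda_0)+(\tau-1)c.\tag{10}$$
Suppose that $\Lambda_2$ does not have level $r+\varepsilon$, i.e., $\Gamma_r(\Lambda_2)<\varepsilon(N^2+c)$. Then (10) and $\tau\ge20$ imply
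$$r\Delta\le\frac{81}2\cdot\frac{r\varepsilon}{\tau-1-\varepsilon}N^2\le0.05N^2.\tag{11}$$

We next show that $D:=\bar g_0-\bar g_2$ is small. Eliminating $\bar g_1$ from the two instances of (8) gives
$$\tau D-2\bar g_2=\tau(\bar p_0-\bar p_1)+r(\bar p_2-\bar p_1).$$
Taking the inner product with $D$ and using (9), we obtain
$$\tau\|D\|^2\le2N\|D\|+2r\Delta\le\frac\tau2\|D\|^2+\frac{2N^2}\tau+2r\Delta.$$
By (11), $\tau\|D\|^2\le0.4N^2$. Consequently,
$$r\|D\|^2\le0.44N^2,\qquad\|D\|\le0.15N,\qquad\|\bar g_0\|\ge0.85N.\tag{12}$$

The mean of $\Lambda'$ is $(p',g')=\frac98(\bar p_2,\bar g_2)-\frac18(\bar p_0,\bar g_0)$. Since $\Phi_r$ is a quadratic form,
$$\Phi_r(p',g')=\frac98\Phi_r(\bar p_2,\bar g_2)-\frac18\Phi_r(\bar p_0,\bar g_0)-\frac9{64}\big(\langle D,\bar p_0-\bar p_2\rangle+r\|D\|^2\big).$$
Here, $\Phi_r(\bar p_0,\bar g_0)=\Gamma_\tau(\Lambda_0)-2\|\bar g_0\|^2$, and (10) gives $9\Phi_r(\bar p_2,\bar g_2)\ge\Gamma_\tau(\Lambda_0)$. From (9), (11), and (12), it follows that
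$$\Phi_r(p',g')\ge\frac14\|\bar g_0\|^2-\frac9{64}\big(\Delta+r\|D\|^2\big)\ge0.11N^2.$$
Finally, $\|g'\|^2=\|\bar g_2-D/8\|^2\le2N^2$, and the spread of $\Lambda'$ is at most $3\Delta/16$. Since $3(r+\varepsilon+1)/16\le r$, we conclude that
$$\Gamma_{r+\varepsilon}(\Lambda')\ge0.11N^2-2\varepsilon N^2-r\Delta\ge0.\qquad\square$$

**Lemma 4.3** *A pass through Step 2 that starts with the value $\tau$ uses at most $6000\sqrt\tau$ evaluations. Moreover, the following hold.*

(i) *If (7) holds, then the pair at $y$ has level $4\tau$ and $\|y-b_\lambda\|\le\|u-b_\lambda\|/3$.*

(ii) *If $T$ is a gradient mapping, then (7) holds.*

*Proof* Since $m\le104\sqrt\tau$, the cost is at most $52m+1\le6000\sqrt\tau$. The mapping $E$ is 1-strongly monotone and vanishes at $b_\lambda$. Hence, with $\eta:=\|E(y)\|$,
$$\|y-b_\lambda\|\le\eta.\tag{13}$$

(i) Let $(p,g)$ be the pair at $y$. By (7), $6\tau\|g\|\ge\|y\|-\eta\ge3\eta$. Since $p+4\tau g=E(y)-(2\tau+1)g$, we have
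$$\Phi_{4\tau}(p,g)\ge(2\tau+1)\|g\|^2-\eta\|g\|\ge0.$$
Also, (7) and (13) give $4\|y-b_\lambda\|\le\|y-b_\lambda\|+\|u-b_\lambda\|$, which is the second claim.

(ii) We first note that $\|b_\lambda\|$ is nondecreasing in $\lambda$. Indeed, let $0<\nu<\lambda$. Monotonicity of $G$, the relation $G(b_\lambda)=-b_\lambda/\lambda$, and the Cauchy–Schwarz inequality give
$$\big(\|b_\nu\|-\|b_\lambda\|\big)\big(\|b_\nu\|/\nu-\|b_\lambda\|/\lambda\big)\le0,$$
which excludes $\|b_\nu\|>\|b_\lambda\|$.

Either $u=0$, or $u$ was accepted in the preceding pass, in which case (7) and (13) give $\|u-b_{\lambda/4}\|\le\|u\|/4$. In both cases, $\|u\|\le\frac43\|b_\lambda\|$.

The mapping $E/(1+\lambda)$ is a convex combination of $I$ and $G$. Hence, $I-2E/(1+\lambda)$ is a gradient mapping with fixed point $b_\lambda$. Lemma 3.2(ii) and $m^2\ge676\tau$ yield
$$\eta\le\frac{9(1+6\tau)}{m^2}\|u-b_\lambda\|\le\frac1{12}\|u-b_\lambda\|\le\frac15\|b_\lambda\|.$$
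By (13), $\|y\|\ge\|b_\lambda\|-\eta\ge4\eta$ and $\|y-u\|\ge\|u-b_\lambda\|-\eta\ge11\eta$. Thus (7) holds. □

*Proof of Theorem 4.1* (i) The case $n=0$ follows from nonexpansivity. For $n\ge1$, Lemmas 4.1(i) and 4.3(i) and the test in Step 1 ensure that the current mixture has level $\tau$. By Lemma 4.1(ii), it suffices to show that $\tau\ge n$ at all times.

In Steps 0, 1, and 3, each evaluation increases $\tau$ by at least one. If a pass through Step 2 starts with (6), Lemma 4.3 shows that $n\le\tau$ throughout that pass, whether or not it succeeds. Moreover, (6) implies $\sqrt\tau\ge6000$. After a successful pass, we therefore have
$$n+6000\sqrt{4\tau}\le\tau+2\tau\le4\tau,$$
so (6) also holds at the start of the next pass. This proves (i).

(ii) After $j$ successful passes through Step 1, we have $n=20+3j$ and $\tau=n+\varepsilon j$. Condition (6) holds for $j=10^{15}$. Hence, Step 1 is left within $n_1:=4\cdot10^{15}$ evaluations.

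If Step 3 is reached, the subsequent outputs form a sequence of the type in Proposition 2.3(i), and they converge strongly to $x^\star$.

Otherwise, Step 2 accepts points $u_1,u_2,\dots$ with parameters $\lambda_j\to\infty$. Lemma 4.3(i) gives
$$\|u_j-x^\star\|\le\tfrac13\|u_{j-1}-x^\star\|+\tfrac43\|b_{\lambda_j}-x^\star\|.$$
Proposition 2.3(ii) then implies $u_j\to x^\star$. The outputs have the form $\frac\tau{\tau+1}T(u_j)$ with $j,\tau\to\infty$, so they also converge strongly to $x^\star$.

(iii) By Lemmas 4.2 and 4.3(ii), Step 3 is never reached. The cost bounds for successive passes through Step 2 double. Summing them, we find that, at all times,
$$n\le n_1+12000\sqrt\tau\le C\sqrt\tau.\tag{14}$$
Lemma 4.1(ii) completes the proof. □

*Proof of Corollary 4.1* Run Algorithm 4.1 until $\tau$ is at least the budget $n$. This takes at most $n$ evaluations, and the current output has residual at most $2R/(n+1)$. If fewer than $k+2$ evaluations remain, return that output. Otherwise, run $\mathcal B$ for $k$ evaluations, evaluate $T$ at both outputs, and return the one with the smaller residual.

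For a gradient mapping, (14) shows that the first part uses at most $n_1+12000\sqrt n+1$ evaluations. If $C$ is large enough, at least $k+2$ evaluations therefore remain. □

## 5 Conclusion

We examined whether acceleration for smooth convex minimization can be built into an algorithm for all nonexpansive mappings. For preset algorithms with amplification at most $M$, the optimal worst-case residual on gradient mappings has order $R/(n\min\{n,1+\ln M\})$. In infinite dimension, a preset conjugate gradient modification that remains convergent can therefore improve on the Halpern algorithm only by a constant factor. This is a worst-case statement, and it does not conflict with speedups on particular instances such as the one reported in [18].

An adaptive algorithm can attain the order $R/n^2$ on gradient mappings while keeping both strong convergence and the exact bound $2R/(n+1)$ in general. Algorithm 4.1 establishes this possibility, but its initial phase is far too long for computation. Whether the same guarantees can be obtained with moderate constants remains open.
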